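# A Superposition Proof of the Solvability Criterion for Quasi-Regulator Equations with Relative Degree Zero or One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulators for linear systems driven by non-smooth, non-periodic signals are built from bounded solutions of the quasi-regulator equations. For single-input single-output systems of relative degree zero or one, and under regularity assumptions on the signals, Niu, Astolfi and Scarciotti showed that these equations are solvable for all exogenous data exactly when a non-resonance condition holds. In this paper, we give a short, self-contained proof that covers both relative degrees at once. Necessity follows by testing the equations on disturbances that act along the zero dynamics. Sufficiency follows by adding at most three particular solutions, each checked by substitution. No normal form is needed.

## 1. Introduction

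In output regulation, a controller must drive a tracking error to zero despite references and disturbances produced by an exosystem. The design starts from the regulator equations, which describe the motions along which the error vanishes. In the linear time-invariant theory, these equations are solvable for all exogenous data precisely when no eigenvalue of the exosystem is a zero of the plant, see Francis (1977) and Hautus (1983). Related results exist for stochastic systems (Mellone and Scarciotti, 2021). For smooth time-varying minimum-phase systems, Zha and Zhang (2026) give a coordinate-free solution formula.

Non-periodic square and triangular waves lie outside these settings. To handle such signals, Niu et al. (2024, 2025) describe the exosystem in explicit form and work with integral equations, now called *quasi-regulator equations*. The second of these works contains an early form of the corresponding non-resonance condition. The criterion considered here is the main result of Niu et al. (2026), given in their Theorems 2 and 3. For relative degree one, their proof passes to differential-algebraic equations and puts these in normal form. It then eliminates the output coordinate, returns to two integral equations, and solves one of them for the input. Relative degree zero is treated by a separate elimination.

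This paper proves the same criterion by decomposing the data instead of transforming the equations. The equations are linear in the data and the unknowns jointly, so solutions can be added. The data split into a part that drives the zero dynamics and at most two parts that can be cancelled by inspection. Only the first part can resonate.

The ingredients are not new. Output-nulling subspaces and the cancellation of matched disturbances belong to geometric control (Wonham, 1985), and feedforward of a derivative of the disturbance is also classical, see, *e.g.*, Willems (1982). Reading non-resonance as the vectorized form of a forced zero-dynamics equation is due to Niu et al. (2025, 2026). Our contribution is the shorter argument, which invokes no result from these works.

Section 2 states the problem, Section 3 proves the criterion, and Section 4 concludes.

**Notation.** The symbol $\otimes$ is the Kronecker product and $\operatorname{vec}$ stacks the columns of a matrix, so that $\operatorname{vec}(MXN)=(N^\top\otimes M)\operatorname{vec}X$. Functions of time are defined on $[t_0,+\infty)$, and "bounded" refers to this whole interval.

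## 2. Preliminaries and Problem Formulation

We study the single-input single-output system

$$
\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega, \tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R$, error $e(t)\in\mathbb R$ and constant real matrices. We refer to $P\in\mathbb R^{n\times\nu}$ and $Q\in\mathbb R^{1\times\nu}$ as the *data*. The exogenous signal is

$$
\omega(t)=\Lambda(t)\omega_0, \tag{2}
$$

where $\Lambda(t)\in\mathbb R^{\nu\times\nu}$ abbreviates $\Lambda(t,t_0)$. No semigroup property is imposed.

**Assumption 1.** The function $\Lambda$ is piecewise continuous, bounded on bounded intervals and invertible at every time, and $\sup_{t\ge\tau\ge t_0}\|\Lambda(\tau)\Lambda(t)^{-1}\|<\infty$.

Taking $\tau=t_0$ shows that $\Lambda^{-1}$ is bounded, and hence also piecewise continuous.

The quasi-regulator equations, in the unknowns $\Pi(t)\in\mathbb R^{n\times\nu}$ and $\Delta(t)\in\mathbb R^{1\times\nu}$, are

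$$
\Pi(t)=\Big(e^{A(t-t_0)}\Pi(t_0)\Lambda(t_0)+\int_{t_0}^t e^{A(t-\tau)}\big(P+B\Delta(\tau)\big)\Lambda(\tau)\,d\tau\Big)\Lambda(t)^{-1}, \tag{3a}
$$

$$
0=C\Pi(t)+D\Delta(t)+Q. \tag{3b}
$$

**Problem 1.** Decide when (3) is *solvable*, meaning that some bounded piecewise continuous pair $(\Pi,\Delta)$ satisfies it at every $t\ge t_0$.

## 3. Solvability by Superposition

We begin with a shorthand. For a matrix function $X$ such that $X\Lambda$ is locally absolutely continuous, let

$$
\partial X:=\Big(\frac{d}{dt}(X\Lambda)\Big)\Lambda^{-1}.
$$

Equations containing $\partial$ are understood almost everywhere. The operator $\partial$ is linear, and $\partial(MX)=M\,\partial X$ for constant $M$. For a smooth generator $\dot\Lambda=S\Lambda$, it is the familiar expression $\dot X+XS$. In particular, it need not vanish on constants.

Let $F$ be a constant square matrix and let $W$ be piecewise continuous. By variation of constants for $X\Lambda$, the solutions of $\partial X=FX+W$ are exactly the functions

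$$
X(t)=\Big(e^{F(t-t_0)}X(t_0)\Lambda(t_0)+\int_{t_0}^t e^{F(t-\tau)}W(\tau)\Lambda(\tau)\,d\tau\Big)\Lambda(t)^{-1}, \tag{4}
$$

with $X(t_0)$ arbitrary. All of them are piecewise continuous. Thus (3) reads

$$
\partial\Pi=A\Pi+B\Delta+P, \tag{5a}
$$

$$
0=C\Pi+D\Delta+Q. \tag{5b}
$$

As in Niu et al. (2026), two further hypotheses apply to systems without feedforward.

**Assumption 2.** If $D=0$, then $Q\Lambda$ is continuous and piecewise continuously differentiable, and $\partial Q$ is bounded.

**Assumption 3.** If $D=0$, then $CB\neq0$.

We call $Q$ *admissible* if it satisfies Assumption 2. The matrix $Q=0$ is always admissible, and every $Q$ is admissible when $D\ne0$. When $D=0$, we take right derivatives at the corners of $Q\Lambda$, so that $\partial Q$ is defined everywhere and is piecewise continuous. Assumption 3 says that the relative degree $r$ is zero or one.

Next, we recall the zero dynamics.

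- If $D\neq0$, let $V=I_n$ and $K=-D^{-1}C$.
- If $D=0$, let the columns of $V$ be a basis of $\ker C$ and let $K=-(CB)^{-1}CA$, so that $C(A+BK)=0$.

In both cases, there is a unique $A_z\in\mathbb R^{(n-r)\times(n-r)}$ such that

$$
(A+BK)V=VA_z,\qquad (C+DK)V=0. \tag{6}
$$

This is the zero-dynamics matrix, whose eigenvalues are the zeros of (1), see also Remark 2.

**Definition 1** (Non-smooth non-resonance; Niu et al., 2026). Systems (1) and (2) are *non-resonant* if the function

$$
\begin{aligned}
\Omega(t)={}&\Big(\big(\Lambda(t_0)\Lambda(t)^{-1}\big)^{\top}\otimes e^{A_z(t-t_0)}\Big)\Omega(t_0)\\
&+\int_{t_0}^t\big(\Lambda(\tau)\Lambda(t)^{-1}\big)^{\top}\otimes e^{A_z(t-\tau)}\,d\tau
\end{aligned}\tag{7}
$$

is bounded for some $\Omega(t_0)\in\mathbb R^{(n-r)\nu\times(n-r)\nu}$. If $n=r$, the condition holds vacuously.

The following statement comprises Theorems 2 and 3 of Niu et al. (2026).

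**Theorem 1.** *Let Assumptions 1 and 3 hold. Equations (3) are solvable for every $P$ and every admissible $Q$ if and only if systems (1) and (2) are non-resonant.*

**Proof.** For a constant $G\in\mathbb R^{(n-r)\times\nu}$, consider

$$
\partial Z=A_zZ+G. \tag{8}
$$

If $\operatorname{vec}G$ is the $j$-th unit vector, then formula (4) for $\operatorname{vec}Z$ is the $j$-th column of (7). The columns of $\Omega(t_0)$ can be chosen independently. By linearity, non-resonance therefore means that (8) has a bounded solution for every $G$.

*Necessity.* Given $G$, let $(\Pi,\Delta)$ be a bounded solution of (5) with data $(P,Q)=(VG,0)$. Then $\Pi=VZ$ for some $Z$, and $\Delta=K\Pi$ almost everywhere. Indeed, for $D\ne0$ this is (5b). For $D=0$, (5b) says that $C\Pi=0$, and multiplying (5a) by $C$ gives $0=CA\Pi+CB\Delta$. By (6), equation (5a) becomes $\partial\Pi=V(A_zZ+G)$. Multiplying by a left inverse of $V$ shows that $Z$ is a bounded solution of (8).

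*Sufficiency.* Each row below lists data and a bounded piecewise continuous solution of (5) for those data. Here $G$ and $H\in\mathbb R^{1\times\nu}$ are arbitrary constants, and $Z$ is a bounded solution of (8). Row (c) applies when $D=0$ and $R\in\mathbb R^{1\times\nu}$ is admissible.

$$
\begin{array}{c|cc|cc}
 & P & Q & \Pi & \Delta\\ \hline
\text{(a)} & VG & 0 & VZ & KVZ\\
\text{(b)} & BH & DH & 0 & -H\\
\text{(c)} & ABR & CBR & -BR & -\partial R
\end{array}
$$

Row (a) follows from (6) and (8). In rows (b) and (c), the terms of (5) cancel in pairs.

Now take any $P$ and any admissible $Q$. If $D\neq0$, add rows (a) and (b) with $H=D^{-1}Q$ and $G=P-BH$. If $D=0$, set $R=(CB)^{-1}Q$. Since $B\notin\ker C$, the matrix $[V\;\,B]$ is invertible, so $P-ABR=VG+BH$ for some $G$ and $H$. Add all three rows. In either case, the sum solves (5) with data $(P,Q)$. $\blacksquare$

The remarks below concern the scope of the statement and are not used in its proof.

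**Remark 1.** The argument also settles Problem 1 for a single pair $(P,Q)$, under Assumptions 1–3. Rows (b) and (c) do not require non-resonance, and they can be subtracted as well as added. Hence (3) is solvable for $(P,Q)$ if and only if (8) has a bounded solution for the one matrix $G$ constructed in the proof. With $Q$ fixed, this $G$ takes every value as $P$ varies. Theorem 1 therefore remains true if one admissible $Q$ is fixed and only $P$ is arbitrary.

**Remark 2.** The definition in Niu et al. (2026) describes $A_z$ through its eigenvalues, while the proofs there use the matrix in (6). For $D\ne0$, this is their $A_\pi=A-BD^{-1}C$. For $D=0$, their normal-form coordinates are $(T_1x,Cx)$ with $T_1B=0$. Choosing the basis $V$ with $T_1V=I_{n-1}$ gives $A_z=T_1AV$, which is their $A_{11}$. A different basis only conjugates $A_z$ and $\Omega$ by constant matrices.

The theorem must be read with this $A_z$, because the eigenvalues alone do not determine non-resonance. To see this, let $\nu=1$ and $t_0=0$. For integers $k\ge0$, set $\epsilon_k=1$ if $k$ is a perfect square and $\epsilon_k=-1$ otherwise. Let $\Lambda=\epsilon_k$ on $[2k,2k+1)$ and $\Lambda=-\epsilon_k$ on $[2k+1,2k+2)$. Assumption 1 holds, and $f(t)=\int_0^t\Lambda(\tau)\,d\tau$ satisfies

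$$
|f|\le1,\qquad \int_0^{2N}f(\tau)\,d\tau=\sum_{k=0}^{N-1}\epsilon_k=2\lceil\sqrt N\rceil-N.
$$

For $A_z=0_{2\times2}$ and $\Omega(0)=0$, the function $\Omega=f\Lambda^{-1}I_2$ is bounded. Now take $A_z=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, which has the same eigenvalues, and $G=[0\;\,1]^\top$. For any solution of (8), the first entry of $Z\Lambda$ at $t=2N$ equals $c_1+(2c_2-1)N+2\lceil\sqrt N\rceil$, where $Z(0)=[c_1\;\,c_2]^\top$. This is unbounded for all $c_1$ and $c_2$. Since $|\Lambda|=1$, non-resonance fails.

## 4. Conclusion

We have given a single short proof of the solvability criterion of Niu et al. (2026) for relative degrees zero and one, under the original assumptions. The proof writes the data as a sum of at most three elementary pairs and adds the corresponding solutions. It also separates the roles of the hypotheses: non-resonance is needed only for the pair that drives the zero dynamics, and differentiability of $Q\Lambda$ only for the pair in row (c).
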